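\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\mathbf w}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Linear quadratic leader-follower games with any number of levels for mean-field switching diffusions: finite and infinite horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop Stackelberg equilibria of linear quadratic (LQ) games with $K$ levels, regime switching and conditional mean-field terms. The coefficients are constant in each regime, and all controls may enter the diffusion. Suppose that the weights are nonnegative and that each player's cost is positive definite in that player's own control. We prove that on every finite horizon the Riccati equations are uniquely solvable and represent the equilibrium as a feedback of a state of dimension $2^{K-1}n$, where $n$ is the dimension of the system. For $K=2$ this removes the solvability and invertibility hypotheses from a theorem of Lv, Xiong, and Zhang. For the infinite horizon we also assume that, at each level, either the lower players can stabilize the system or the running cost is positive definite in the state and the controls up to that level. An equilibrium then exists exactly when some square-integrable trajectory does. It is the limit of the finite-horizon equilibria, and it is generated by an exponentially stable stationary feedback. This additional assumption cannot be dropped, and the dimension $2^{K-1}n$ cannot in general be reduced among time-invariant linear laws.
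\end{abstract}

\section{Introduction}

In an open-loop leader-follower game, the leader commits to a control process and the follower replies optimally. The reply depends on the leader's future actions, so a feedback description of the equilibrium needs extra state variables. For the deterministic LQ theory, see \cite{SC,FJL}. In the stochastic case, Yong \cite{Yong} doubled the state and derived a Riccati equation for the leader. Its solvability has been established under additional structure, for instance in \cite{Yong,BCS} and, for zero-sum games, in \cite{SWW}. The recent paper \cite{LMW} reports that only special cases are known.

Lv, Xiong, and Zhang \cite{LXZ} added regime switching and conditional mean-field terms. Their main results \cite[Theorems 4.2 and 4.3]{LXZ} give a feedback representation for two players on a finite horizon, \emph{provided} that two Riccati equations have solutions along which two matrices are invertible. They leave the solvability open. Later finite-horizon work treats two competing followers \cite{HLXZ} and mean-field games with random coefficients \cite{YXW}.

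For hierarchies with more than two levels on a finite horizon, the unique open-loop equilibrium was obtained through forward-backward equations by Li and Yu \cite{LY}, and with mean-field terms by Tian and Yu \cite{TY}. On the infinite horizon, mean-field switching LQ problems with a single controller are treated in \cite{MWY,DLLX}. Exponential convergence of the stochastic Riccati equation for a single controller is proved in \cite{SWY}.

This paper treats the model of \cite{LXZ} with any number $K$ of levels. Under the usual positivity assumption (A1), we prove the following.
\begin{itemize}
\item On every finite horizon, the Riccati equations are uniquely solvable and give the equilibrium as a feedback of a $2^{K-1}n$-dimensional state (Theorem \ref{finite}). For $K=2$, the extra hypotheses of \cite{LXZ} hold automatically (Theorem \ref{two}).
\item Under a level-by-level assumption (A2) of stabilizability or strict positivity, we determine the initial states from which an infinite-horizon equilibrium exists. We represent it by a stable stationary feedback and prove that the finite-horizon equilibria converge to it. The convergence is exponential if the lowest player can stabilize the system (Theorem \ref{infinite}). When all running weights are positive definite, (A2) holds without any stabilizability.
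\item For every $n$ and $K$ there is an infinite-horizon game whose equilibria are generated by no time-invariant linear law of dimension below $2^{K-1}n$ (Theorem \ref{dimension}).
\end{itemize}
We claim no novelty for finite-horizon open-loop existence. To our knowledge, the Riccati solvability at arbitrary depth, the infinite-horizon theorem and the dimension bound are new.

We encode the whole hierarchy as the critical point of one indefinite quadratic form on $2^{K-1}$ forward copies of the system. This iterates the augmentation of \cite{Yong} (compare \cite{LY}), and, as in \cite{BCS}, it does not decouple the follower first. The form is nondegenerate by a saddle-point estimate of Brezzi's type \cite{Brezzi}. The idea of deducing Riccati solvability from a Hilbert space inequality comes from the convex and convex-concave cases \cite{SLY,Sun}. On the infinite horizon we confine each copy to a controlled invariant subspace, a notion from geometric control \cite{Wonham}.

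Section \ref{pre} sets up the game and proves three lemmas. Sections \ref{secfin} and \ref{secinf} deal with finite and infinite horizons, and Section \ref{end} lists what remains open.

\emph{Motivation: a fund with no closing date}. Let $x$ be the deviation of a fund from its target. A manager adjusts the risk exposure $u_1$, and a sponsor, who leads, adjusts the contributions $u_2$. With market regime $\alpha$,
\[
dx=[r(\alpha)x+u_2]dt+[\sigma(\alpha)x+u_1]dW,\qquad r\ge0 .
\]
The running costs are $x^2+u_1^2$ for the manager and $x^2+\eta u_1^2+u_2^2$ for the sponsor, with $\eta>0$. Acting alone, the manager cannot decrease $Ex^2$. His Riccati solution is therefore at least $T-t$, and a scheme that starts from it has no stationary version. Nevertheless, Theorem \ref{infinite} shows that the equilibria converge as $T\to\infty$ to an equilibrium given by a stable stationary feedback.

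\section{Problem formulation and preliminaries}\label{pre}

For a symmetric matrix or bilinear form $\Lambda$ we write $\Lambda(a,b)=\langle\Lambda a,b\rangle$ and $\Lambda[a]=\Lambda(a,a)$. For random variables and controls, $\|\cdot\|$ is the $L^2$ norm. The constant $c$ may change from line to line.

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on a finite set $\mathcal M$, with generator $(\lambda_{ij})$ and a deterministic initial regime. The filtration is generated by $W$, $\alpha$ and a $\sigma$-field $\mathcal F_0$ independent of $(W,\alpha)$; in \cite{LXZ}, $\mathcal F_0$ is trivial. Put $\widehat\phi(t)=E[\phi(t)|\mathcal F^\alpha_t]$, where $\mathcal F_t^\alpha$ is the filtration of $\alpha$.

Player $k\in\{1,\dots,K\}$ chooses a progressively measurable $\R^{m_k}$-valued process $u_k$. Let $u=(u_1,\dots,u_K)\in\R^m$ and $\mathbb U_k=\{u\in\R^m:u_j=0\text{ for }j>k\}$, so that $\mathbb U_0=\{0\}$. The $\R^n$-valued state solves
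\begin{equation}\label{state}
dx=[Ax+\widehat A\widehat x+Bu]dt+[Cx+\widehat C\widehat x+Du]dW,\qquad x(0)=\xi\in L^2(\mathcal F_0),
\end{equation}
where $B=(B_1,\dots,B_K)$ and $D=(D_1,\dots,D_K)$. This equation is well posed on bounded intervals; see \cite[Section 2]{LXZ}. For a horizon $T\in(0,\infty]$, player $k$ minimizes
\[
J_k=\frac12E\Big\{\int_0^T\big(Q_k[x]+\widehat Q_k[\widehat x]+R_k[u]\big)dt+G_k[x(T)]+\widehat G_k[\widehat x(T)]\Big\}.
\]
The terminal terms are absent when $T=\infty$. All matrices are functions of $\alpha(t)$ only, and the weights are symmetric. The game of \cite{LXZ} has $K=2$, $T<\infty$ and $R_k[u]=N_k[u_k]$.

A \emph{trajectory} on $[0,T]$ is a solution $w=(x,u)$ of (\ref{state}), with any $\xi$, such that
\[
\|w\|_T^2=E|x(0)|^2+E\int_0^T(|x|^2+|u|^2)dt<\infty .
\]
By It\^o's formula, $|\frac d{dt}E|x|^2|\le cE(|x|^2+|u|^2)$. Hence, with $c$ independent of $T$,
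\begin{equation}\label{energy}
\sup_tE|x(t)|^2\le c\|w\|_T^2,\qquad\text{and}\quad\lim_{t\to\infty}E|x(t)|^2=0\ \text{ if }T=\infty .
\end{equation}
The trajectories form a Hilbert space $H^T$. Let $H_k^T$ be the closed subspace on which $x(0)=0$ and $u$ is $\mathbb U_k$-valued. Two trajectories from $\xi$ share the controls $u_{k+1},\dots,u_K$ exactly when they differ by an element of $H_k^T$.

Player $K$ announces first and player $1$ last. Let $\mathcal E_0$ be the set of trajectories from $\xi$, and define
\begin{equation}\label{eq}
\mathcal E_k=\big\{w\in\mathcal E_{k-1}:\ w\text{ minimizes }J_k\text{ on }\mathcal E_{k-1}\cap(w+H^T_k)\big\}.
\end{equation}
Thus $\mathcal E_k$ consists of the plays in which players $1,\dots,k$ reply optimally. An \emph{open-loop Stackelberg equilibrium} is an element of $\mathcal E_K$. We say that \emph{replies are unique} if, for every $k$, each coset of $H_k^T$ in $\mathcal E_0$ contains exactly one point of $\mathcal E_k$. In that case (\ref{eq}) is the usual definition by optimal response maps.

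For a process $\phi$ put $\phi^0=\phi-\widehat\phi$ and $\phi^1=\widehat\phi$. For $\Lambda=A,C,Q_k,G_k$ put $\Lambda^0=\Lambda$ and $\Lambda^1=\Lambda+\widehat\Lambda$. The index $s$ always ranges over $\{0,1\}$. Conditioning in (\ref{state}), as in \cite[Lemma 2.4]{LXZ}, gives
\begin{equation}\label{split}
\begin{aligned}
dx^1&=(A^1x^1+Bu^1)dt,\\
dx^0&=(A^0x^0+Bu^0)dt+(\sigma^0+\sigma^1)dW,\qquad\sigma^s=C^sx^s+Du^s .
\end{aligned}
\end{equation}
Any $\phi^0(t)$ and $\psi^1(t)$ are orthogonal given $\mathcal F_t^\alpha$. Hence $J_k=\frac12a_k[w]$, where
\[
a_k[w]=\sum_sE\Big\{\int_0^T\big(Q_k^s[x^s]+R_k[u^s]\big)dt+G_k^s[x^s(T)]\Big\}.
\]
By (\ref{energy}), the forms $a_k$ are bounded on $H^T$ uniformly in $T$.

The first lemma turns a hierarchy into a single linear equation. Let $\mathcal S$ be the set of subsets of $\{1,\dots,K-1\}$. Put $\ell(S)=\min(S\cup\{K\})$ and $I_k=\{k,\dots,K-1\}$, with $I_K=\emptyset$. For families $\w=(w_S)_{S\in\mathcal S}$ define the symmetric form
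\begin{equation}\label{L}
L(\w,\w')=\sum_{k=1}^K\sum_{S\subset I_k}a_k(w_S,w'_{I_k\setminus S}).
\end{equation}
For $K=2$ this reads $L[\w]=a_2[w_\emptyset]+2a_1(w_\emptyset,w_{\{1\}})$, and $w_{\{1\}}$ is the multiplier of the follower's optimality condition.

\begin{lemma}\label{hilbert}
Let $\{0\}=H_0\subset H_1\subset\dots\subset H_K$ be closed subspaces of a Hilbert space $H$. Let $a_k$ be symmetric forms on $H$ of norm at most $M$ such that, for some $\delta>0$,
\begin{equation}\label{coer}
a_k[h]\ge\delta\dist(h,H_{k-1})^2,\qquad h\in H_k,\quad1\le k\le K .
\end{equation}
Put $\mathbf H=\prod_SH_{\ell(S)}$, and call $\w\in H^{\mathcal S}$ critical if $L(\w,\mathbf H)=0$.

(i) There is $\gamma=\gamma(\delta,M,K)>0$ such that
\begin{equation}\label{infsup}
\gamma\|\mathbf h\|\le\sup\{L(\mathbf h,\mathbf h'):\mathbf h'\in\mathbf H,\ \|\mathbf h'\|\le1\},\qquad\mathbf h\in\mathbf H .
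\end{equation}

(ii) Let $\mathcal E_0$ be a coset of $H_K$, and define $\mathcal E_k$ by (\ref{eq}) with $J_k=\frac12a_k[\cdot]$. There is exactly one critical $\w$ with $w_\emptyset\in\mathcal E_0$ and $w_S\in H_{\ell(S)}$ for $S\ne\emptyset$. Replies are unique, $\mathcal E_K=\{w_\emptyset\}$, and $L[\w]=a_K[w_\emptyset]$.
\end{lemma}

\begin{proof}
We use induction on $K$. For $K=1$ the form $L=a_1$ is coercive on $H_1$, and both claims are standard. Let $K\ge2$, and let $L'$ and $\mathbf H'$ belong to the first $K-1$ players. Write $\w=(\mathbf y,\mathbf z)$, where $y_S=w_S$ and $z_S=w_{S\cup\{K-1\}}$ for $S\subset\{1,\dots,K-2\}$. Then
\begin{equation}\label{rec}
L\big((\mathbf y,\mathbf z),(\mathbf y',\mathbf z')\big)=a_K(y_\emptyset,y'_\emptyset)+L'(\mathbf y,\mathbf z')+L'(\mathbf z,\mathbf y').
\end{equation}
Also $\mathbf H=\mathbf Y\times\mathbf H'$, where $\mathbf Y$ is $\mathbf H'$ with its $\emptyset$-factor enlarged from $H_{K-1}$ to $H_K$.

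Let $\mathbf Y_*=\{\mathbf g\in\mathbf Y:L'(\mathbf g,\mathbf H')=0\}$. A self-adjoint operator that is bounded below in norm is invertible, so (i) for $L'$ gives $\mathbf Y=\mathbf Y_*\oplus\mathbf H'$. For $\mathbf g\in\mathbf Y_*$ and $\mathbf h\in\mathbf H'$ we have $L'(\mathbf h,\cdot)=L'(\mathbf h-\mathbf g,\cdot)$ on $\mathbf H'$. Thus $\|\mathbf h\|\le c\|\mathbf g-\mathbf h\|$, and so $\|\mathbf g\|\le c\|\mathbf g-\mathbf h\|$. Minimizing over $\mathbf h$ yields
\begin{equation}\label{star}
\|\mathbf g\|^2\le c\dist(g_\emptyset,H_{K-1})^2\le c\,a_K[g_\emptyset],\qquad\mathbf g\in\mathbf Y_* .
\end{equation}

(i) Take $(\mathbf y,\mathbf z)\in\mathbf H$, and let $\rho$ be the corresponding supremum in (\ref{infsup}). Split $\mathbf y=\mathbf g+\mathbf h$ with $\mathbf g\in\mathbf Y_*$ and $\mathbf h\in\mathbf H'$. Testing (\ref{rec}) with $(0,\mathbf z')$ gives $\|\mathbf h\|\le c\rho$. Testing with $(\mathbf g,0)$ gives $a_K[g_\emptyset]\le(\rho+M\|\mathbf h\|)\|\mathbf g\|$, so $\|\mathbf g\|\le c\rho$ by (\ref{star}). Testing with $(\mathbf y',0)$, $\mathbf y'\in\mathbf H'$, gives $\|\mathbf z\|\le c(\rho+M\|\mathbf y\|)\le c\rho$.

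(ii) The families in question form a coset of $\mathbf H$, so by (i) exactly one of them, $(\mathbf y,\mathbf z)$, is critical. Testing with $(0,\mathbf z')$ shows that $L'(\mathbf y,\mathbf H')=0$. This gives $L[\w]=a_K[y_\emptyset]$. Apply the induction hypothesis to each coset of $H_{K-1}$ in $\mathcal E_0$. It shows that the lower replies are unique and that $\mathcal E_{K-1}=\{y_\emptyset+g_\emptyset:\mathbf g\in\mathbf Y_*\}$. Testing with $(\mathbf g,0)$ gives $a_K(y_\emptyset,g_\emptyset)=0$. By (\ref{star}), $y_\emptyset$ is the only minimizer of $a_K[\cdot]$ on $\mathcal E_{K-1}$.
\end{proof}

On the infinite horizon, square integrability will confine the state to certain subspaces. Consider any system of the form (\ref{state}), with controls in a Euclidean space $\mathbb U$. For a family $\V=(\V^s(i))_{s,i}$ of subspaces of its state space, put
\[
\mathcal Z^s(i)=\{(x,u)\in\V^s(i)\times\mathbb U:\ A^s(i)x+B(i)u\in\V^s(i),\ C^s(i)x+D(i)u\in\V^0(i)\}.
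\]
We call $\V$ \emph{invariant} if each $\mathcal Z^s(i)$ projects onto $\V^s(i)$, and $\V^s(i)\subset\V^s(j)$ whenever $\lambda_{ij}>0$. We call $\V$ \emph{full} if every $\V^s(i)$ is the whole space. An initial state \emph{lies in} $\V$ if $\xi^s\in\V^s(\alpha(0))$ a.s. A trajectory \emph{stays in} $\V$ if, a.s., $x^s(t)\in\V^s(\alpha(t))$ for all $t$.

\begin{lemma}\label{inv}
(i) If a trajectory stays in $\V$, then $(x^s,u^s)\in\mathcal Z^s(\alpha)$ for a.e.\ $(t,\omega)$.

(ii) Let $\V$ be invariant and let $\xi$ lie in $\V$. Let $\Theta^s(t,i)$ be bounded measurable matrices that vanish on $\V^s(i)^\perp$ and satisfy $(z,\Theta^sz)\in\mathcal Z^s(i)$ for $z\in\V^s(i)$. Let $v$ be a square-integrable control with $(0,v^s)\in\mathcal Z^s(\alpha)$. Then the solution with $u=\sum_s\Theta^s(t,\alpha)x^s+v$ stays in $\V$.
\end{lemma}

\begin{proof}
Let $\pi^s(i)$ be the orthogonal projection onto $\V^s(i)^\perp$.

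(i) The It\^o process $\pi^s(i)x^s$ vanishes on the time intervals where $\alpha=i$. On these intervals its quadratic variation is constant, hence so is its martingale part, and hence its drift vanishes a.e. Therefore $A^sx^s+Bu^s\in\V^s(\alpha)$ and $\sigma^0+\sigma^1\in\V^0(\alpha)$. Conditioning on $\mathcal F_t^\alpha$ gives $\sigma^1\in\V^0(\alpha)$, and then $\sigma^0\in\V^0(\alpha)$.

(ii) Put $e^s=\pi^s(\alpha)x^s$ and $f(t)=\sum_sE|e^s(t)|^2$. Since $(x^s-e^s,u^s)\in\mathcal Z^s(\alpha)$, we have $\pi^s(A^sx^s+Bu^s)=\pi^sA^se^s$ and $\pi^0\sigma^s=\pi^0C^se^s$. Jumps of $\alpha$ do not increase $|e^s|$. It\^o's formula gives $f(t)\le c\int_0^tf(r)dr$, so $f=0$.
\end{proof}

The \emph{lifted system} consists of copies $w_S=(X_S,U_S)$, $S\in\mathcal S$, of (\ref{state}), driven by the same $W$ and $\alpha$, with $U_S\in\mathbb U_{\ell(S)}$. It is again of the form (\ref{state}), with state $X\in\R^{2^{K-1}n}$ and control $U\in\prod_S\mathbb U_{\ell(S)}$. We denote its block diagonal coefficients by $\mathcal A^s,\mathcal B,\mathcal C^s,\mathcal D$. Its trajectories from $0$ form the space $\mathbf H^T=\prod_SH^T_{\ell(S)}$. Define $\mathcal Q^s,\mathcal R,\mathcal G^s$ by formula (\ref{L}), with $Q_k^s,R_k,G_k^s$ in place of $a_k$. The form (\ref{L}) of the game is then
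\[
L^T[\w]=\sum_sE\Big\{\int_0^T\big(\mathcal Q^s[X^s]+\mathcal R[U^s]\big)dt+\mathcal G^s[X^s(T)]\Big\}.
\]

A \emph{chain} is a sequence of families $\V_1\subset\dots\subset\V_K$ such that $\V_k$ is invariant for (\ref{state}) with controls in $\mathbb U_k$. The \emph{free chain} has every $\V_k$ full. For any chain, the family $\mathbf V=\prod_S\V_{\ell(S)}$ is invariant for the lifted system, with associated spaces $\mathbf Z^s(i)=\prod_S\mathcal Z^s_{\ell(S)}(i)$. Let $P=(P^s(i))$ be a family of symmetric forms on the spaces $\mathbf V^s(i)$. On $\mathbf Z^s(i)$ define
\begin{align*}
\mathcal H_i^s(P)[X,U]={}&\mathcal Q^s[X]+\mathcal R[U]+2P^s(i)(X,\mathcal A^sX+\mathcal BU)\\
&+P^0(i)[\mathcal C^sX+\mathcal DU]+\sum_{j:\lambda_{ij}\ne0}\lambda_{ij}P^s(j)[X].
\end{align*}
Let $\N^s(i)$ be the symmetric operator on $\mathbf U^s(i)=\{U:(0,U)\in\mathbf Z^s(i)\}$ that represents $\mathcal H_i^s(P)[0,U]$. We call $P$ \emph{regular} if every $\N^s(i)$ is invertible; no sign is required.

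If $P$ is regular and $X\in\mathbf V^s(i)$, then $\mathcal H_i^s(P)[X,\cdot]$ has a unique stationary point $\Theta^s(i)X$ on $\{U:(X,U)\in\mathbf Z^s(i)\}$. Denote the stationary value by $\Ric_i^s(P)[X]$. Thus
\begin{equation}\label{square}
\mathcal H_i^s(P)[X,U]=\Ric_i^s(P)[X]+\N^s(i)[U-\Theta^s(i)X].
\end{equation}
We extend $P^s(i)$ and $\Theta^s(i)$ by zero on $\mathbf V^s(i)^\perp$. The regular families form an open set on which $\Ric$ and $\Theta$ are smooth. For the free chain,
\begin{equation}\label{free}
\begin{aligned}
\N^s&=\N=\mathcal R+\mathcal D^\top P^0\mathcal D,\qquad\Theta^s=-\N^{-1}(\mathcal B^\top P^s+\mathcal D^\top P^0\mathcal C^s),\\
\Ric_i^s(P)&=P^s\mathcal A^s+\mathcal A^{s\top}P^s+\mathcal C^{s\top}P^0\mathcal C^s+\mathcal Q^s-\Theta^{s\top}\N\Theta^s+\sum_j\lambda_{ij}P^s(j).
\end{aligned}
\end{equation}

We write Riccati equations in the remaining time, as $\dot P=\Ric(P)$. Given a regular solution on $[0,T]$, a \emph{closed-loop trajectory} is a solution of the lifted system with
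\begin{equation}\label{fb}
U(t)=\Theta^0(T-t,\alpha(t))\big(X(t)-\widehat X(t)\big)+\Theta^1(T-t,\alpha(t))\widehat X(t).
\end{equation}
By Lemma \ref{inv}, it stays in $\mathbf V$ if it starts there. For two lifted trajectories put $b_t(P;\w,\w')=\sum_sE\,P^s(\alpha(t))(X^s(t),X'^s(t))$.

\begin{lemma}\label{ito}
Let $P(\cdot)$ be a regular solution of $\dot P=\Ric(P)$ on $[0,T]$, $T<\infty$, and let $\w,\w'$ stay in $\mathbf V$. Then, with $\N^s,\Theta^s$ evaluated at $(T-t,\alpha(t))$,
\begin{equation}\label{id}
\begin{aligned}
L^T(\w,\w')={}&b_0(P(T);\w,\w')+b_T(\mathcal G-P(0);\w,\w')\\
&+\sum_sE\int_0^T\N^s(U^s-\Theta^sX^s,U'^s-\Theta^sX'^s)dt .
\end{aligned}
\end{equation}
For a constant solution, this also holds with $T=\infty$ and without the term $b_T$.
\end{lemma}

\begin{proof}
By polarization we may take $\w'=\w$. Apply It\^o's formula with (\ref{split}), using the orthogonality of $\sigma^0$ and $\sigma^1$ and Lemma \ref{inv}(i). This gives
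\begin{align*}
&\frac d{dt}b_t(P(T-t);\w,\w)+\sum_sE\big(\mathcal Q^s[X^s]+\mathcal R[U^s]\big)\\
&\qquad=\sum_sE\big(\mathcal H^s_\alpha(P)[X^s,U^s]-\dot P^s[X^s]\big).
\end{align*}
Insert (\ref{square}) and integrate. For $T=\infty$, pass to the limit using (\ref{energy}).
\end{proof}

The Riccati equations do not depend on $\mathcal F_0$. When studying them we may therefore assume that $\mathcal F_0$ carries a symmetric random sign $\epsilon_0$. Put $\epsilon_1=1$. For a vector $z$, the initial state $\xi=\epsilon_sz$ then has $\xi^s=\xi$ and $\xi^{1-s}=0$.

\section{The problem on a finite horizon}\label{secfin}

Our standing assumption is the following.

\medskip\noindent
(A1) There is $\delta>0$ such that $Q_k^s(i)\ge0$, $G_k^s(i)\ge0$ and $R_k(i)[u]\ge\delta|u_k|^2$ for all $k,s,i$ and $u\in\R^m$.
\medskip

The positivity assumptions of \cite{LXZ} imply (A1). The next lemma is stated for a general chain because it is used again in Section \ref{secinf}.

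\begin{lemma}\label{cont}
Fix a chain and $T_*\in(0,\infty]$, and suppose that $\mathcal G|_{\mathbf V}$ is regular. Suppose also that the following hold, with constants independent of $T<T_*$ and of the initial regime.

(a) The spaces $\bar H_k^T=\{h\in H_k^T:h\text{ stays in }\V_k\}$ satisfy (\ref{coer}).

(b) Every $\xi$ lying in $\V_k$ starts a trajectory on $[0,T]$ that has a $\mathbb U_k$-valued control, stays in $\V_k$, and has norm at most $c\|\xi\|$.

Then $\dot P=\Ric(P)$, $P(0)=\mathcal G|_{\mathbf V}$, has a unique regular solution on $[0,T_*)$. Both $P$ and $(\N^s)^{-1}$ are bounded there. Closed-loop trajectories starting in $\mathbf V$ satisfy $\|\w\|_T\le c\|X(0)\|$ uniformly in $T<T_*$.
\end{lemma}

\begin{proof}
There is a unique maximal regular solution. Let $0<T<T_*$ lie in its domain. By (a), inequality (\ref{infsup}) holds on $\bar{\mathbf H}=\prod_S\bar H^T_{\ell(S)}$, with $\gamma$ independent of $T$.

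We first bound $P$. Let $\w$ be a closed-loop trajectory starting in $\mathbf V$. By (\ref{id}), $L^T(\w,\bar{\mathbf H})=0$. By (b) there is $\w_0$ with $\w-\w_0\in\bar{\mathbf H}$ and $\|\w_0\|_T\le c\|X(0)\|$. Applying (\ref{infsup}) to $\w-\w_0$ gives $\|\w\|_T\le c\|X(0)\|$. Taking $\alpha(0)=i$ and $X(0)=\epsilon_sZ$ with $Z\in\mathbf V^s(i)$, we get
\[
|P^s(T,i)[Z]|=|L^T[\w]|\le c|Z|^2 .
\]

Next we bound $(\N^s)^{-1}$. Fix $s$, $\alpha(0)=i$ and $\zeta\in\mathbf U^s(i)$. For small $\tau>0$ put $v(t)=\epsilon_s\zeta1_{\{t\le\tau,\ \alpha(t)=i\}}$. Let $\w$ start from $0$, with $v$ added to the feedback (\ref{fb}). Lemma \ref{inv}(ii) gives $\w\in\bar{\mathbf H}$. By (\ref{energy}), every $\w'\in\bar{\mathbf H}$ satisfies
\[
\Big(E\int_0^\tau|U'^s-\Theta^sX'^s|^2dt\Big)^{1/2}\le(1+c_T\sqrt\tau)\|\w'\|_T,
\]
where $c_T$ does not depend on $\tau$. Taking $\w'=\w$ gives $\|v\|\le(1+c_T\sqrt\tau)\|\w\|_T$. By (\ref{id}), $|L^T(\w,\w')|\le(1+c_T\sqrt\tau)\|\N^sv\|\,\|\w'\|_T$. Hence (\ref{infsup}) implies
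\[
\gamma\|v\|\le(1+c_T\sqrt\tau)^2\|\N^sv\| .
\]
Divide by $\sqrt\tau$ and let $\tau\to0$. The result is $\gamma|\zeta|\le|\N^s(T,i)\zeta|$.

Before $T_*$, the solution thus remains in a compact set of regular families. It therefore exists on all of $[0,T_*)$.
\end{proof}

\begin{theorem}\label{finite}
Let (A1) hold and let $K\ge1$. The equation $\dot P=\Ric(P)$, $P(0)=\mathcal G$, with $\Ric$ given by (\ref{free}), has a unique regular solution on $[0,\infty)$. For every finite $T$, initial state $\xi$ and initial regime $i$, replies are unique and there is a unique equilibrium $w^T$. It is the copy $(X_\emptyset,U_\emptyset)$ of the closed-loop trajectory (\ref{fb}) with
\begin{equation}\label{init}
X_\emptyset(0)=\xi,\qquad X_S(0)=0\quad(S\ne\emptyset).
\end{equation}
The top player's cost is $\frac12\sum_sE\,P^s(T,i)[X^s(0)]$.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma \ref{cont} for the free chain and any finite $T_*$. Lemma \ref{hilbert}(i), applied to the spaces $\mathbb U_k$ and the forms $R_k(i)+D^\top(i)G_k(i)D(i)$, shows that $\mathcal G$ is regular. Given $h\in H_k^T$, let $h'$ be the trajectory from $0$ driven by its component $u_k$ alone. Then $h-h'\in H_{k-1}^T$ and $\|h'\|_T^2\le c\|u_k\|^2\le c\,a_k[h]$. This proves (a). The zero control gives (b).

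Hence $P$ exists on $[0,\infty)$. By (\ref{id}), the closed-loop trajectory is critical, and Lemma \ref{hilbert}(ii) gives the remaining claims.
\end{proof}

We now return to the equations of \cite{LXZ}. Let $K=2$ and $R_k[u]=N_k[u_k]$. Let $P_1$ be the solution given by Theorem \ref{finite} for player 1 alone. With $I_{(2)}$ the $2\times2$ identity matrix, put
\begin{gather*}
\widetilde N_1=N_1+D_1^\top P_1^0D_1,\quad S_k^s=B_k^\top P_1^s+D_k^\top P_1^0C^s,\quad\Upsilon=\widetilde N_1^{-1}D_1^\top P_1^0D_2,\\
\bar B=I_{(2)}\otimes B_1,\quad\bar D=I_{(2)}\otimes D_1,\quad\bar N=\begin{pmatrix}0&\widetilde N_1\\\widetilde N_1&0\end{pmatrix},\\
\mathbf A^s=I_{(2)}\otimes(A^s-B_1\widetilde N_1^{-1}S_1^s),\quad\mathbf C^s=I_{(2)}\otimes(C^s-D_1\widetilde N_1^{-1}S_1^s),\\
\mathbf B_2=\begin{pmatrix}B_2-B_1\Upsilon\\0\end{pmatrix},\quad\mathbf D_2=\begin{pmatrix}D_2-D_1\Upsilon\\0\end{pmatrix},\quad\mathbf F_2^s=\begin{pmatrix}0&S_2^s-\Upsilon^\top S_1^s\end{pmatrix},\\
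\mathbf F_1=-\bar B\bar N^{-1}\bar B^\top,\quad\mathbf B_1=-\bar B\bar N^{-1}\bar D^\top,\quad\mathbf D_1=-\bar D\bar N^{-1}\bar D^\top .
\end{gather*}
The unknowns $P_2$ and $\widetilde P_2$ of \cite{LXZ} are denoted here by $P_2^0$ and $P_2^1$. Set
\begin{gather*}
\Sigma=(I-P_2^0\mathbf D_1)^{-1}P_2^0,\quad\widetilde N_2=N_2+\mathbf D_2^\top\Sigma\mathbf D_2,\\
\mathbf J^s=\mathbf B_1^\top P_2^s+\mathbf C^s,\quad\mathbf S^s=\mathbf D_2^\top\Sigma\mathbf J^s+\mathbf B_2^\top P_2^s+\mathbf F_2^s,\\
\Psi^s=P_2^s\mathbf A^s+\mathbf A^{s\top}P_2^s+P_2^s\mathbf F_1P_2^s+\diag(Q_2^s,0)+\sum_j\lambda_{ij}P_2^s(j).
\end{gather*}
In the remaining time, the leader's two Riccati equations in \cite[Theorem 4.3]{LXZ} are
\begin{equation}\label{lxz}
\dot P_2^s=\Psi^s+\mathbf J^{s\top}\Sigma\mathbf J^s-\mathbf S^{s\top}\widetilde N_2^{-1}\mathbf S^s,\qquad P_2^s(0)=\diag(G_2^s,0).
\end{equation}

\begin{theorem}\label{two}
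Under (A1), system (\ref{lxz}) has a unique solution on $[0,\infty)$ along which $I-P_2^0\mathbf D_1$ and $\widetilde N_2$ are invertible. With $P$ as in Theorem \ref{finite}, it is
\[
P_2^s=P^s-\begin{pmatrix}0&P_1^s\\P_1^s&0\end{pmatrix}.
\]
The leader's equilibrium control is $u_2=-\widetilde N_2^{-1}(\mathbf S^0X^0+\mathbf S^1X^1)$, with coefficients evaluated at $(T-t,\alpha(t))$.
\end{theorem}

\begin{proof}
Define $P_2$ by the displayed formula; it has the required initial value. Write $X=(x,\psi)$ and $U=(u_1,u_2,v)$, where $(\psi,v)$ is the second copy. Replace $(u_1,v)$ by
\[
\eta=\begin{pmatrix}u_1+\widetilde N_1^{-1}S_1^sx+\Upsilon u_2\\v+\widetilde N_1^{-1}S_1^s\psi\end{pmatrix}+\bar N^{-1}\bar B^\top P_2^sX .
\]
Expanding, and using the Riccati equation for $P_1$, we find
\begin{equation}\label{expand}
\begin{aligned}
\mathcal H_i^s(P)[X,U]-2\dot P_1^s(x,\psi)={}&\Psi^s[X]+N_2[u_2]+2\langle u_2,(\mathbf B_2^\top P_2^s+\mathbf F_2^s)X\rangle\\
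&+\bar N[\eta]+P_2^0[\mathbf J^sX+\mathbf D_2u_2+\bar D\eta].
\end{aligned}
\end{equation}
In particular, the principal block of $\N$ in the variables $(u_1,v)$ is $\N'=\bar N+\bar D^\top P_2^0\bar D$.

We claim that $\N'$ is invertible. At time $0$ its lower right block is zero and its off-diagonal blocks equal $\widetilde N_1$, so the claim holds there. Let $T>0$ and $\N'(T,i)\zeta=0$, and regard $\zeta$ as a lifted control with $u_2=0$. Replace $H_2^T$ by its subspace on which $u_2=0$ on $[0,\tau]$. This subspace contains $H_1^T$, so (\ref{infsup}) holds on the resulting product space, with $\gamma$ independent of $\tau$.

Let $\w$ start from $0$ in regime $i$, with $U=\zeta$ on $[0,\tau]$ and feedback (\ref{fb}) afterwards. It belongs to that product space, and $\|\w\|_T\ge\sqrt\tau|\zeta|$. For $\w'$ in the same space, (\ref{id}) and (\ref{energy}) give
\[
L^T(\w,\w')=E\int_0^\tau\N(T,i)(\zeta,U')dt+o(\sqrt\tau)\|\w'\|_T ,
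\]
uniformly in $\w'$. The integral vanishes, since $u_2'=0$ on $[0,\tau]$. Thus $\gamma\sqrt\tau|\zeta|\le o(\sqrt\tau)$, and $\zeta=0$.

Since $\det\N'=\det\bar N\det(I-P_2^0\mathbf D_1)$, the matrix $I-P_2^0\mathbf D_1$ is invertible. By the Woodbury identity, the stationary value in $\eta$ of the second line of (\ref{expand}) is $\Sigma[\mathbf J^sX+\mathbf D_2u_2]$. Hence $\det\N=\det\N'\det\widetilde N_2$, and $\widetilde N_2$ is invertible. The stationary point in $u_2$ is $-\widetilde N_2^{-1}\mathbf S^sX$. The stationary value of the left side of (\ref{expand}) is $\dot P_2^s[X]$, which proves (\ref{lxz}). Uniqueness holds because the right side of (\ref{lxz}) is locally Lipschitz where it is defined.
\end{proof}

\begin{remark}
For $\xi=x_0\in\R^n$, the leader's cost is $\frac12P_2^1(T,i)[(x_0,0)]$. This is the formula of \cite[Theorem 4.3]{LXZ}, with the factor $\frac12$ from the definition of $J_2$ restored.
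\end{remark}

\section{The problem on the infinite horizon}\label{secinf}

We repeatedly use the following compactness fact, for both (\ref{state}) and the lifted system.

\medskip\noindent
(W) Let $w_l$ be trajectories on $[0,T_l]$, $T_l\to\infty$, with a common initial state and bounded norms. Extended by zero, they have a subsequence that converges weakly in $L^2$ to a trajectory on $[0,\infty)$ with that initial state.
\medskip

Indeed, on each bounded interval the state is a continuous affine function of the control, so (\ref{state}) passes to weak limits.

For $0\le k\le K$, let $\Pi_k$ be the solution in Theorem \ref{finite} for a single player with controls in $\mathbb U_k$, running cost $|x|^2+|u|^2$ and no terminal cost. For $k=0$ the equation is linear. Then $\sum_sE\,\Pi_k^s(T,i)[\xi^s]$ is the minimum of $E\int_0^T(|x|^2+|u|^2)dt$. So $\Pi_k^s(T,i)$ is nonnegative, nondecreasing in $T$ and nonincreasing in $k$. Define the \emph{stabilizable subspaces}
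\[
\V_k^s(i)=\Big\{z\in\R^n:\ \sup_T\Pi_k^s(T,i)[z]<\infty\Big\}.
\]

\begin{lemma}\label{stab}
(i) Every trajectory on $[0,\infty)$ with a $\mathbb U_k$-valued control stays in $\V_k$. Every $\xi$ lying in $\V_k$ starts such a trajectory, of norm at most $c\|\xi\|$.

(ii) The families $\V_1\subset\dots\subset\V_K$ form a chain.

(iii) Suppose that $\V_k$ is full. For every $T\le\infty$ and every square-integrable control $v$, there is a trajectory from $0$ with $u-v\in\mathbb U_k$ and norm at most $c\|v\|$. The constant does not depend on $T$.
\end{lemma}

\begin{proof}
(i) For $\Pi_k$ we have $\N\ge I$. The computation in Lemma \ref{ito}, carried out on $[t,t+T]$, therefore gives
\[
\sum_sE\,\Pi_k^s(T,\alpha(t))[x^s(t)]\le\|w\|_\infty^2 .
\]
By monotone convergence, $x^s(t)\in\V_k^s(\alpha(t))$ a.s.\ for each $t$. Right continuity extends this to all $t$ simultaneously. Conversely, the forms $\Pi_k^s(T,i)$ are bounded on $\V_k^s(i)$ uniformly in $T$. The finite-horizon minimizers from $\xi$ thus have norms at most $c\|\xi\|$, and (W) applies.

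(ii) The inclusions follow from monotonicity in $k$. Let $z\in\V_k^s(i)$, and take a trajectory as in (i) from $\epsilon_sz$, with $\alpha(0)=i$. By Lemma \ref{inv}(i), $x^s(t)$ lies in the projection of $\mathcal Z_k^s(i)$ for a.e.\ $t$ before the first jump. Letting $t\to0$ shows that $z$ lies there too.

Now let $\lambda_{ij}>0$. At every jump from $i$ to $j$, the continuous process $x^s$ lies in $\V_k^s(j)$. These jumps have intensity $\lambda_{ij}1_{\{\alpha=i\}}$, so
\[
E\int_0^1\dist\big(x^s(t),\V_k^s(j)\big)^2\lambda_{ij}1_{\{\alpha(t)=i\}}dt=0 .
\]
Continuity at $t=0$ gives $z\in\V_k^s(j)$.

(iii) The limit $\Pi=\lim_{T\to\infty}\Pi_k(T)$ exists and is nonnegative, hence regular. As the limit of a solution of an autonomous equation, it is a stationary solution. Let $\Theta^s$ be its gains, and take $u=\sum_s\Theta^sx^s+v$. It\^o's formula gives
\[
\frac d{dt}\sum_sE\,\Pi^s(\alpha)[x^s]\le E\big(-|x|^2+c|x||v|+c|v|^2\big).
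\]
Integration and Young's inequality prove the bound.
\end{proof}

In view of (i), we say that \emph{players $1,\dots,k$ can stabilize the system} if $\V_k$ is full. For $k=0$ this means that the uncontrolled system is $L^2$-stable. We add the following assumption.

\medskip\noindent
(A2) For each $k=1,\dots,K$, at least one of the following holds:

(S) players $1,\dots,k-1$ can stabilize the system;

(P) for all $s$ and $i$, $Q_k^s(i)>0$ and $R_k(i)$ is positive definite on $\mathbb U_k$.
\medskip

For the costs of \cite{LXZ}, (A2) holds if $Q_1>0$ and the follower can stabilize the system. If all running weights are positive definite, (A2) holds for every system.

From now on, $\mathbf V$ refers to the chain of stabilizable subspaces, and $P(\cdot)$ and $w^T$ are as in Theorem \ref{finite}. A regular solution of the algebraic equation $\Ric=0$ on $\mathbf V$ is called \emph{stabilizing} if there are $c,\mu>0$ such that its closed-loop solutions starting in $\mathbf V$ satisfy
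\begin{equation}\label{decay}
E|X(t)|^2\le ce^{-2\mu t}E|X(0)|^2,\qquad t\ge0 .
\end{equation}

\begin{theorem}\label{infinite}
Let (A1) and (A2) hold and let $K\ge1$.

(i) The equation $\Ric=0$ on $\mathbf V$ has a unique stabilizing solution $P_\infty$.

(ii) For a given initial state $\xi$ and initial regime, the following are equivalent:
\begin{itemize}
\item[(a)] some trajectory on $[0,\infty)$ starts from $\xi$, that is, $\xi$ lies in $\V_K$;
\item[(b)] the infinite-horizon game has an equilibrium;
\item[(c)] $\liminf_{T\to\infty}\|w^T\|_T<\infty$.
\end{itemize}
In this case replies are unique, and so is the equilibrium $w^\infty$. It is the $\emptyset$-copy of the closed-loop trajectory of $P_\infty$ starting from (\ref{init}). Moreover, $\|w^T-w^\infty\|_T\to0$, and the equilibrium costs of all players converge.

(iii) If player 1 can stabilize the system, then $\mathbf V$ is full and, with $\mu$ as in (\ref{decay}),
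\[
|P(T)-P_\infty|\le ce^{-2\mu T},\qquad\|w^T-w^\infty\|_T\le ce^{-\mu T}\|\xi\| .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: estimates uniform in the horizon.} We claim that (\ref{coer}) holds for the spaces $H_k^T$ and for the spaces $\bar H_k^T$, uniformly in $T\in(0,\infty]$, with or without the terminal weights. Let $h\in H_k^T$. In case (P), $a_k[h]\ge c^{-1}\|h\|_T^2$. In case (S), $\bar H_{k-1}^T=H_{k-1}^T$. Apply Lemma \ref{stab}(iii) to players $1,\dots,k-1$, with $v$ the component $u_k$ of $h$. This gives $h'$ with $h-h'\in H_{k-1}^T$ and $\|h'\|_T^2\le c\|u_k\|^2\le c\,a_k[h]$. The claim follows.

The zero family on $\mathbf V$ is regular. To see this, apply Lemma \ref{hilbert}(i) to the forms $R_k(i)$ and the nested spaces $\{u:(0,u)\in\mathcal Z_k^s(i)\}$. Condition (\ref{coer}) is clear in case (P). In case (S), the space with index $k-1$ is $\mathbb U_{k-1}$, and (A1) applies.

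Together with Lemma \ref{stab}(i), this verifies the hypotheses of Lemma \ref{cont} with $T_*=\infty$ and zero terminal weights. Let $\bar P$ be the resulting solution on $\mathbf V$.

\emph{Step 2: the algebraic equation.} In this step the terminal weights are zero. Let $\Xi$ lie in $\mathbf V$, and let $\bar\w^T$ be the closed-loop trajectory of $\bar P$ on $[0,T]$ from $\Xi$. Its norm is at most $c\|\Xi\|$. By Lemma \ref{stab}(i), every lifted trajectory $\w'$ on $[0,\infty)$ stays in $\mathbf V$. So (\ref{id}) gives
\begin{equation}\label{lim}
L^T(\bar\w^T,\w')=\sum_sE\,\bar P^s(T,\alpha(0))(\Xi^s,X'^s(0)).
\end{equation}
Taking $\w'\in\mathbf H^\infty$ shows that every weak limit provided by (W) is critical for $L^\infty$. By (\ref{infsup}), only one critical trajectory starts from $\Xi$. Call it $\w^\infty$. Then $\bar\w^T\rightharpoonup\w^\infty$ as $T\to\infty$.

Now take $\w'=\w^\infty$ and $\Xi=\epsilon_sZ$ in (\ref{lim}). It follows that $\bar P(T)$ converges to some $P_\infty$. The bound on $(\N^s)^{-1}$ makes $P_\infty$ regular. Since the differential equation is autonomous, $\Ric(P_\infty)=0$. The gains in (\ref{fb}) converge to those of $P_\infty$, uniformly for bounded $t$. Hence $\w^\infty$ is the closed-loop trajectory of $P_\infty$, and $E|X^\infty(t)|^2\to0$ by (\ref{energy}).

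Under this feedback, (\ref{split}) shows that the matrices $E[X^sX^{s\top}1_{\{\alpha(t)=j\}}]$ solve a closed linear differential system with constant coefficients. We have just shown that all initial values arising from $\mathbf V$ belong to the stable subspace of this finite-dimensional system. On that subspace the decay is uniformly exponential, which proves (\ref{decay}).

Let $P'$ be another stabilizing solution. By (\ref{id}), its closed-loop trajectory from $\Xi$ is critical, so it equals $\w^\infty$. Then $b_0(P';\w^\infty,\w^\infty)=L^\infty[\w^\infty]=b_0(P_\infty;\w^\infty,\w^\infty)$. Taking $\Xi=\epsilon_sZ$ gives $P'=P_\infty$. This proves (i).

\emph{Step 3: equilibria and their convergence.} Clearly (b) implies (a), and (c) implies (a) by (W). Assume (a). Then the initial state (\ref{init}) lies in $\mathbf V$, and the closed-loop trajectory $\w^\infty$ from it is critical. Lemma \ref{hilbert}(ii) gives (b), the uniqueness statements and the representation.

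Restore the terminal weights. Let $\w^T$ be the closed-loop trajectory of $P(\cdot)$ with the same initial state as $\w^\infty$. It is critical, and $\w^T-\w^\infty\in\mathbf H^T$. By Step 1, with $\gamma$ independent of $T$,
\begin{equation}\label{res}
\gamma\|\w^T-\w^\infty\|_T\le\rho(T):=\sup\{L^T(\w^\infty,\mathbf h):\mathbf h\in\mathbf H^T,\ \|\mathbf h\|_T\le1\}.
\end{equation}
Take $T_l\to\infty$ and $\mathbf h_l$ in the unit ball of $\mathbf H^{T_l}$. By (W), a subsequence converges weakly to some $\mathbf h\in\mathbf H^\infty$. Along it, the integral part of $L^{T_l}(\w^\infty,\mathbf h_l)$ tends to $L^\infty(\w^\infty,\mathbf h)=0$. The terminal part tends to $0$ by (\ref{energy}). Hence $\rho(T)\to0$. This proves the convergence of $w^T$, and also (c). The costs converge because the forms $a_k$ are uniformly bounded and $w^\infty$ decays.

\emph{Step 4: the rate.} If $\V_1$ is full, then so is $\mathbf V$, and (\ref{res}) holds for every lifted initial state $\Xi$. Identity (\ref{id}) for the constant solution $P_\infty$ now applies to every lifted trajectory $\w'$ on $[0,T]$:
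\begin{equation}\label{tail}
L^T(\w^\infty,\w')=b_0(P_\infty;\w^\infty,\w')+b_T(\mathcal G-P_\infty;\w^\infty,\w').
\end{equation}
By (\ref{energy}) and (\ref{decay}), $\rho(T)\le ce^{-\mu T}\|\Xi\|$. This gives the second estimate in (iii). It also shows that the state of $\w^T$ at time $T$ has $L^2$ norm at most $ce^{-\mu T}\|\Xi\|$. Finally, put $\w'=\w^T$ in (\ref{tail}). By (\ref{id}) for $P(\cdot)$, the left side equals $b_0(P(T);\w^\infty,\w^T)$. With $\Xi=\epsilon_sZ$ we obtain $|(P^s(T,i)-P^s_\infty(i))[Z]|\le ce^{-2\mu T}|Z|^2$.
\end{proof}

Our feedback doubles its dimension at every level. The next theorem shows that this is unavoidable, even when all players have costs of the same form.

\begin{theorem}\label{dimension}
Let $n,K\ge1$. Consider the game with one regime, $m_k=n$, and
\[
dx=(-x+u_1+\dots+u_K)dt,\qquad J_k=\frac12E\int_0^\infty(|x|^2+|u_k|^2)dt,
\]
which satisfies (A1) and (A2). Fix an uncontrolled equation of the form (\ref{state}) in $\R^d$ and constant matrices $F,\widehat F$. Suppose that for every $x_0\in\R^n$ the equilibrium state equals $FY+\widehat F\widehat Y$ for some solution $Y$ of that equation. Then $d\ge2^{K-1}n$.
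\end{theorem}

\begin{proof}
On square-integrable controls define $\Lambda u(t)=\int_0^te^{-(t-r)}u(r)dr$, and put $\Gamma=\Lambda\Lambda^*$. Then $0\le\Gamma\le I$. Let $f(t)=e^{-t}x_0$, and define rational functions
\[
r_0(z)=1,\qquad r_k(z)=r_{k-1}(z)+z/r_{k-1}(z).
\]
They are at least $1$ on $[0,1]$. We claim that $\mathcal E_k$ satisfies $r_k(\Gamma)x=f+\Lambda\sum_{j>k}u_j$. For $k=0$ this is the state equation. Given the claim for $k-1$, the first-order condition of player $k$ is $u_k=-\Lambda^*r_{k-1}(\Gamma)^{-1}x$, and substitution gives the claim for $k$. The equilibrium state is therefore $r_K(\Gamma)^{-1}f$.

Write $r_k=p_k/q_k$, where $p_1=1+z$, $q_1=1$ and
\[
p_k=p_{k-1}^2+zq_{k-1}^2,\qquad q_k=p_{k-1}q_{k-1}.
\]
By induction, $\deg p_k=2^{k-1}$, $\deg q_k=2^{k-1}-1$, $p_k(0)=1$, and all coefficients are nonnegative. Also $p_k$ and $q_k$ are coprime: a common root would be nonzero, and hence a common root of $p_{k-1}$ and $q_{k-1}$. So $1/r_K$ is strictly proper, its poles $z_j$ lie outside $[0,\infty)$, and their orders $\nu_j$ sum to $2^{K-1}$.

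For $z\in\mathbb C\setminus[0,1]$, let $\kappa(z)=\sqrt{1-1/z}$, with positive real part. Direct integration gives $\Gamma(e^{-\kappa t}x_0)=z(e^{-\kappa t}-e^{-t})x_0$. Hence
\[
(\Gamma-z)^{-1}f=-z^{-1}e^{-\kappa(z)t}x_0 .
\]
The function $\kappa$ is injective and $\kappa'\ne0$. Differentiating in $z$ shows that $(\Gamma-z)^{-l}f$ is $e^{-\kappa(z)t}x_0$ times a polynomial in $t$ of degree exactly $l-1$. By partial fractions, the equilibrium state is $\phi(t)x_0$, where
\[
\phi(t)=\sum_j\pi_j(t)e^{-\kappa(z_j)t}
\]
and $\pi_j$ is a polynomial of degree exactly $\nu_j-1$. Thus $\phi$ and its derivatives span a space of dimension $2^{K-1}$.

The mean $EY$ solves a linear differential equation with constant coefficients in $\R^d$. The functions $(F+\widehat F)EY(\cdot)$ therefore form a space of dimension at most $d$ that is closed under differentiation. This space contains $\phi^{(l)}x_0$ for all $l\ge0$ and $x_0\in\R^n$. Hence $d\ge2^{K-1}n$.
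\end{proof}

We close with two examples on the hypotheses of Theorem \ref{infinite}. Both have one regime, no mean-field terms and no terminal cost. The state is $(y,z)\in\R^2$, it starts from $(1,0)$, and player $k$ has running cost $y^2+z^2+u_k^2$.

\begin{example}\label{noeq}
Assumption (A2) cannot be replaced by joint stabilizability together with $Q_k>0$. Let $K=2$, $T=\infty$, and
\[
dy=u_1dt,\qquad dz=u_2dt+y\,dW .
\]
The feedback $u_1=-y$, $u_2=-z$ stabilizes the system. On $H_1^\infty$, the function $Ez(t)^2=E\int_0^ty^2dr$ is nondecreasing and integrable. So $H_1^\infty=\{0\}$ and $\mathcal E_1=\mathcal E_0$. For $\beta>0$, the controls $u_1=-\beta y$, $u_2=-z$ give $J_2=1/(2\beta)$. Since $y(0)=1$, every trajectory has $J_2>0$. The leader's infimum is not attained, and no equilibrium exists.
\end{example}

\begin{example}
Under (A1) and (A2) alone, the convergence need not be exponential. Let $K=1$ and
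\[
dy=(-y+u_1)dt,\qquad dz=u_1dW .
\]
On the infinite horizon only $u_1=0$ is admissible, and $2J_1=\frac12$. On $[0,T]$, the control $u_1=-\theta e^{-t}$ gives $y=(1-\theta t)e^{-t}$ and $Ez^2\le\theta^2/2$. With $\theta=1/(2T+3)$,
\[
2J_1\le\frac12-\frac\theta2+\frac{(2T+3)\theta^2}4=\frac12-\frac1{4(2T+3)} .
\]
So the costs do not converge exponentially, and therefore neither do the trajectories.
\end{example}

\section{Concluding remarks}\label{end}

Under (A1), the feedback representation of \cite{LXZ} needs no solvability hypothesis, and it extends to any number of levels. Under (A1) and (A2), it extends to the infinite horizon once each auxiliary copy of the state is restricted to the subspace that the corresponding players can stabilize.

Two questions remain. Assumption (A2) cannot be omitted, by Example \ref{noeq}, but we do not have a necessary and sufficient condition to replace it. Also, Theorem \ref{dimension} concerns time-invariant linear laws, and we have not determined the smallest dimension for time-varying or nonlinear ones.

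\begin{thebibliography}{99}

\bibitem{BCS} A. Bensoussan, S. Chen, S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, SIAM J. Control Optim. 53 (2015); arXiv:1210.3124.

\bibitem{Brezzi} F. Brezzi, On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers, RAIRO Anal. Num\'er. 8 (1974).

\bibitem{DLLX} K. Ding, X. Li, S. Lv, Z. Q. Xu, Infinite horizon discounted LQ optimal control problems for mean-field switching diffusions, arXiv:2506.16033.

\bibitem{FJL} G. Freiling, G. Jank, S. R. Lee, Existence and uniqueness of open-loop Stackelberg equilibria in linear-quadratic differential games, J. Optim. Theory Appl. 110 (2001).

\bibitem{HLXZ} P. Huang, N. Li, Z. Q. Xu, H. Zheng, Linear-quadratic mixed Stackelberg-zero-sum game for mean-field regime switching system, arXiv:2603.27208.

\bibitem{LY} N. Li, Z. Yu, Forward-backward stochastic differential equations and linear-quadratic generalized Stackelberg games, SIAM J. Control Optim. 56 (2018).

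\bibitem{LMW} Q. L\"u, B. Ma, H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317.

\bibitem{LXZ} S. Lv, J. Xiong, X. Zhang, Linear quadratic leader-follower stochastic differential games for mean-field switching diffusions, arXiv:2208.00347.

\bibitem{MWY} H. Mei, Q. Wei, J. Yong, Linear-quadratic optimal control for mean-field stochastic differential equations in infinite-horizon with regime switching, arXiv:2501.00981.

\bibitem{SC} M. Simaan, J. B. Cruz, Jr., On the Stackelberg strategy in nonzero-sum games, J. Optim. Theory Appl. 11 (1973).

\bibitem{Sun} J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, SIAM J. Control Optim. 59 (2021).

\bibitem{SLY} J. Sun, X. Li, J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, SIAM J. Control Optim. 54 (2016).

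\bibitem{SWW} J. Sun, H. Wang, J. Wen, Zero-sum Stackelberg stochastic linear-quadratic differential games, arXiv:2109.14893.

\bibitem{SWY} J. Sun, H. Wang, J. Yong, Turnpike properties for stochastic linear-quadratic optimal control problems, Chin. Ann. Math. Ser. B 43 (2022).

\bibitem{TY} R. Tian, Z. Yu, Mean-field type FBSDEs in a domination-monotonicity framework and LQ multi-level Stackelberg games, Probab. Uncertain. Quant. Risk 7 (2022).

\bibitem{Wonham} W. M. Wonham, Linear Multivariable Control: A Geometric Approach, 3rd ed., Springer, 1985.

\bibitem{YXW} Y. Yang, J. Xiong, Z. Wang, Stochastic mean-field LQ Stackelberg differential games with random coefficients: theory and a deep FBSDE Picard solver, arXiv:2605.12950.

\bibitem{Yong} J. Yong, A leader-follower stochastic linear quadratic differential game, SIAM J. Control Optim. 41 (2002).

\end{thebibliography}

\end{document}
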